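\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bH}{\mathbb{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\li}{\langle}
\newcommand{\ri}{\rangle}
\newcommand{\indep}{\mathrel{\perp\!\!\!\perp}}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{\bf Conditional Independence Testing Given a Latent Distribution: How Many Draws Are Needed?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Conditional independence tests for random objects assume that the conditioning object is observed. A distribution-valued object rarely is: each of $n$ units supplies only $m$ draws from its distribution. We determine the minimax separation rate in this setting, for every $m$. If the conditional means are smooth in the Wasserstein geometry and the quantile functions have regularity $s\ge1/2$, the rate is $n^{-1/2}+(m\log n)^{-s}+m^{-2s}$. The lower bound holds already for linear models, and the upper bound extends to kernel models and compositional generators. Root-$n$ testing is therefore possible if and only if $m\gtrsim n^{1/(2s)}/\log n$, which is $n/\log n$ for unrestricted distributions. Above this threshold, a bootstrap test built from sample L-moments has asymptotically exact level and the power of its oracle version, which sees the distributions and knows the conditional means. In contrast, conditioning on empirical distributions can create spurious dependence of order $1/m$ however large $s$ is. The threshold depends strongly on the geometry. For an exponential kernel model on distribution functions, the number of draws that is necessary and sufficient has order $\log n/\log\log n$.
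\end{abstract}

\section{Introduction}

Many studies treat a whole probability distribution as one observation, such as the glucose levels of a patient, the incomes in a district, or the expression of a gene across the cells of a tissue. Such a variable is often a confounder, and one wants to know whether two outcomes are still related among units with the same distribution. \citet{tan}, \citet{miyazaki} and \citet{zys} have recently proposed conditional independence tests that allow a conditioning variable of this kind. Their theory takes the sampled objects, or the distances between them, as data. A distribution, however, is almost always seen through a finite sample.

Let $Z$ be a random distribution and let $X$ and $Y$ be random objects. Each unit reveals $X$, $Y$ and $m$ draws from $Z$, and we wish to test $H_0:X\indep Y\mid Z$. Substituting the empirical distribution for $Z$ changes the hypothesis, because the part of $Z$ that the draws miss continues to confound $X$ and $Y$. \citet{zys} ask how errors in the representation of an object affect inference. The errors that they control come from multidimensional scaling and vanish as the number $n$ of units grows. The error due to a finite $m$ does not vanish, and it matters more as $n$ grows. This leads to our question:
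\begin{quote}
\emph{How many draws per unit does it take to test conditional independence given a distribution as well as if the distribution were observed? What is the best that can be done with fewer?}
\end{quote}

For an observed $Z$, products of regression residuals yield tests with power at the scale $n^{-1/2}$ when the product of the two regression errors is $o(n^{-1/2})$ \citep{shah,lundborg}. \citet{zhang24} developed a kernel version based on conditional generators, and \citet{zys} extended it to metric spaces. \citet{thams} study the bias caused by conditioning on an embedding of $Z$. Sampling within units has been studied for regression with distributional data \citep{szabo,chen,zhou}, where the aim is estimation or prediction. It also resembles proximal causal inference \citep{miao}, in which a completeness condition identifies the adjustment for a latent variable. We impose no such condition, and in our model $H_0$ is not identified for any finite $m$.

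Our test represents each distribution by its first $J\asymp\min\{m,\sqrt{m\log n}\}$ sample L-moments. These coordinates are noisier than the empirical quantile function, but they are unbiased. We remove the effect of their noise on nonlinear functions by extrapolation. We then use disjoint groups of draws for the factors of every product, both in the training loss and in the test statistic. What remains is the \emph{square} of the truncation error, and we show that no test can remove it.

The paper makes three contributions.

\medskip
\noindent{\bf 1. The minimax rate.} For quantile functions of regularity $s$, the smallest detectable dependence has order
\begin{equation}\label{eq:rate}
\rho_{n,m}=n^{-1/2}+(m\log n)^{-s}+m^{-2s},
\end{equation}
with no gap in logarithmic factors (Theorem~\ref{thm:minimax}). The rate is the same for every smooth class of conditional means that contains the small affine functionals and satisfies a Donsker-type condition. The case $s=1/2$ places no restriction on the distributions.

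\medskip
\noindent{\bf 2. Exact inference down to the threshold.} When $m\gg n^{1/(2s)}/\log n$, our bootstrap test is asymptotically equivalent to its oracle version (Theorem~\ref{thm:oracle}). When $m\ll n^{1/(2s)}/\log n$, no valid test has root-$n$ power. Conditioning on empirical distributions can produce detectable spurious dependence whenever $m\ll\sqrt n$, for every $s$, and whenever $m\ll n$ for $s=1/2$ (Proposition~\ref{prop:plugin}).

\medskip
\noindent{\bf 3. The role of the geometry.} For unrestricted distributions, a model that is linear in the quantile function needs $n/\log n$ draws. An infinite-dimensional nonlinear model in the distribution function needs only $\log n/\log\log n$ (Theorem~\ref{thm:energy}). The choice of metric on distributions thus changes the required number of draws exponentially.

\medskip
\noindent{\bf Relation to existing work.} We use the discrepancy and the doubly robust product of \citet{zhang24} and \citet{zys}. Unbiased sample L-moments are due to \citet{hosking}, and we control their variance through the beta--binomial singular value decomposition \citep{diaconis}. Our extrapolation is a generalized jackknife \citep{schucany,jiao}, related to split-panel corrections \citep{dhaene}. Multiplying replicate measurements is a classical device for errors in variables \citep{carroll}. The resolution $\min\{m,\sqrt{m\log n}\}$ appears in the estimation of a binomial mixing distribution \citep{tian,vinayak}, and our lower bound uses moment matching in the manner of \citet{lepski}. Two steps are specific to the present problem. The first is a bound showing that the noise in the representation can be removed at no cost in rate, uniformly over the class being learned. The second is a line of distributions along which linear functionals of the quantile function fill an entire Sobolev ball. To our knowledge, neither the rate \eqref{eq:rate} nor any necessary number of draws was previously known for this problem.

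Section~\ref{sec:method} describes the model and the test. Section~\ref{sec:theory} states the results, and Section~\ref{sec:conclusion} discusses their limits. The proofs are in the appendix.

\medskip
\noindent{\bf Notation.} Let $\bH=L^2[0,1]$, and let $\Pi_j$ be its orthogonal projection onto polynomials of degree at most $j$. A distribution $z$ on $[0,1]$ has distribution function $F_z$ and quantile function $Q_z$. The $2$-Wasserstein distance between $z$ and $z'$ is $\|Q_z-Q_{z'}\|$. The set $\cQ$ of all these quantile functions is compact in $\bH$, and $\cQ^\delta$ is its $\delta$-neighborhood. We write $\nabla^jf$ for the $j$th Fr\'echet derivative. Constants $c$ and $C$ may depend on the fixed parameters of the model, but not on $n$, $m$ or the law of the data.

\section{Latent Distributions and Conditional Independence Testing}\label{sec:method}

Let $X$ and $Y$ take values in complete separable metric spaces, and let $Z$ be a random distribution on $[0,1]$. Given $(X,Y,Z)$, let $W_1,\ldots,W_m$ be independent with law $Z$. We observe $2n$ independent copies of $(X,Y,W_1,\ldots,W_m)$, divided into two folds of $n$ units.

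\subsection{Population discrepancy}

For $S\in\{X,Y\}$, fix measurable features $\phi_{S,a}$, $a\ge1$, with values in $[-1,1]$ and not all constant. Fix weights $\lambda_{S,a}>0$ that sum to one over $a$. Define
\[
\psi_S(x)=\bigl(\lambda_{S,a}^{1/2}\phi_{S,a}(x)\bigr)_{a\ge1},\qquad
\psi_Z(z)=\bigl(F_z^{\otimes j}/\sqrt{j!}\bigr)_{j\ge0}.
\]
The second map belongs to the kernel $\exp\li F_z,F_{z'}\ri$, which is an unnormalized Gaussian kernel for the Cram\'er (energy) distance. Put $\xi_S=\psi_S(S)-\E[\psi_S(S)\mid Z]$ and
\begin{equation}\label{eq:delta}
G^0=\xi_X\otimes\xi_Y\otimes\psi_Z(Z),\qquad \theta=\E G^0,\qquad \Delta=\|\theta\|.
\end{equation}
Then $\Delta^2$ is the measure MMDCI of \citet{zhang24} for these kernels.

By the Stone--Weierstrass theorem, $\Delta=0$ if and only if $\phi_{X,a}(X)$ and $\phi_{Y,b}(Y)$ are conditionally uncorrelated given $Z$ for all $a,b$. This is equivalent to $H_0$ when each family of features separates finite signed measures. One such family consists of the finite products of the functions $e^{-d(\cdot,o_j)}$, where $\{o_j\}$ is dense. If $X$ or $Y$ is itself seen through an independent sample, its empirical distribution may be used in its place, since this preserves $H_0$.

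\subsection{The L-moment embedding}

Fix an integer $k\ge2$, and suppose that $m\ge6k$. Set
\begin{equation}\label{eq:tuning}
\kappa=\frac1{4k^2},\qquad r=\Bigl\lfloor\frac m{3k}\Bigr\rfloor,\qquad
J=\Bigl\lfloor\min\Bigl\{\frac r2,\frac{\sqrt{\kappa r\log n}}4\Bigr\}\Bigr\rfloor .
\end{equation}
Throughout, $n$ is large enough that $J\ge1$. Let $\mathsf L_j$ and $\mathsf H_j$ be the orthonormal polynomials, with positive leading coefficients, for the uniform laws on $[0,1]$ and on $\{0,\ldots,r-1\}$. From a block of $r$ draws with order statistics $W_{(i)}$, form
\begin{equation}\label{eq:lmom}
\wt Q=\sum_{j=0}^J\Bigl\{\frac1{r\sigma_j}\sum_{i=1}^r\mathsf H_j(i-1)W_{(i)}\Bigr\}\mathsf L_j,
\qquad \sigma_j^2=\prod_{l=1}^j\frac{r-l}{r+l}.
\end{equation}
The coefficients in braces are the normalized sample L-moments, and $\E(\wt Q\mid Z)=\Pi_JQ_Z$. The factor $\sigma_J^{-1}$ is roughly $\exp\{J^2/(2r)\}$. Our choice of $J$ lets it grow like a small power of $n$, which is the source of the logarithm in \eqref{eq:rate}.

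\subsection{Learning conditional means from noisy embeddings}\label{sec:learning}

Split the draws of each unit into three disjoint groups, each made of $k$ blocks of size $r$. Within a group, let $\wh Q$ be the empirical quantile function of the first block. Apply \eqref{eq:lmom} to the other blocks, and let $\bar Q_l$ be the average of the first $l$ results. Choose $c_1,\ldots,c_{k-1}$ with $\sum_lc_l=1$ and $\sum_lc_ll^{-j}=0$ for $1\le j\le k-2$. For $f:\bH\to\R$, put
\[
\cA_tf=\sum_{l=1}^{k-1}c_l\,f\{\wh Q+t(\bar Q_l-\wh Q)\}.
\]
We estimate $f(Q_Z)$ by
\begin{equation}\label{eq:eval}
\wt f=\begin{cases}\cA_1f,& m\ge n^\kappa,\\[2pt] \sum_{j=0}^{k-1}w_j\cA_{j\tau}f,& m<n^\kappa,\end{cases}
\qquad \tau=n^{-1/(8k)},\qquad w_j=\prod_{\substack{0\le i<k\\ i\ne j}}\frac{1-i\tau}{(j-i)\tau}.
\end{equation}
In the second case $\wt Q$ is too noisy to be used directly, so we shrink it toward $\wh Q$ and extrapolate back to $t=1$. Write $\wt f^{(1)}$ and $\wt f^{(2)}$ for the values from the first two groups, and let $\bar f(Z)=\E(\wt f\mid Z)$.

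Let $\cF$ be a class of candidate conditional means. For each feature $A=\phi_{S,a}(S)$, let $\wh f_{S,a}\in\cF$ minimize, to within $1/n$, the average over the training fold of
\begin{equation}\label{eq:loss}
\ell_f=(A-\wt f^{(1)})(A-\wt f^{(2)}).
\end{equation}
The groups are independent given $(X,Y,Z)$. Hence
\begin{equation}\label{eq:excess}
\E\ell_f=\E\Var(A\mid Z)+d(f)^2,\qquad d(f)^2=\E\{\bar f(Z)-\E(A\mid Z)\}^2 .
\end{equation}
Unlike the squared loss, this risk has no term from the variance of $\wt f$.

\subsection{Test statistic and bootstrap calibration}

For a unit outside the training fold, define $\wh\xi_X$ by replacing each $\E[\phi_{X,a}(X)\mid Z]$ in $\xi_X$ with the evaluation \eqref{eq:eval} of $\wh f_{X,a}$ on the first group. Define $\wh\xi_Y$ in the same way from the second group. From one block of the third group, form
\begin{equation}\label{eq:psi}
\wt\psi_Z=\bigl(U_j/\sqrt{j!}\bigr)_{0\le j\le r},
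\end{equation}
padded with zeros. Here $U_0=1$, and $U_j$ averages $1_{[W_{i_1},1]}\otimes\cdots\otimes1_{[W_{i_j},1]}$ over distinct indices $i_1,\ldots,i_j$. After letting each fold serve as the training fold for the other, we obtain
\[
\wh G_i=\wh\xi_{X,i}\otimes\wh\xi_{Y,i}\otimes\wt\psi_{Z,i},\qquad \wh\theta=\frac1{2n}\sum_{i=1}^{2n}\wh G_i .
\]
With independent standard normal multipliers $g_i$, the bootstrap $p$-value is
\[
\wh p=\bP\Bigl(\Bigl\|\sum_ig_i\wh G_i\Bigr\|\ge\Bigl\|\sum_i\wh G_i\Bigr\|\Bigm|\text{data}\Bigr).
\]
The oracle $p$-value $p^0$ is defined with $G_i^0$ in place of $\wh G_i$. It requires both the latent distributions and the true conditional means.

\section{Theoretical Guarantees and Error Analysis}\label{sec:theory}

For $s\ge1/2$ and $R>0$, let
\[
\cQ_s(R)=\{Q\in\cQ:\|Q-\Pi_jQ\|\le Rj^{-s}\text{ for all }j\ge1\}.
\]
We use Jackson's theorem in the form $\|g-\Pi_jg\|\le C_l\,\omega_l(g,1/j)$ for $j\ge l$, where $\omega_l$ is the $l$th $L^2$ modulus of smoothness \citep[Chapter~7]{devore}. It shows that $\cQ_s(R)$ contains the quantile functions in a Sobolev ball of order $s$. Every $Q\in\cQ$ has $\omega_1(Q,t)^2\le t$, so $\cQ_{1/2}(R)=\cQ$ for large $R$.

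The model $\cM$ consists of the laws of $(X,Y,Z)$ for which $Q_Z\in\cQ_s(R)$ almost surely and, for all $S$ and $a$,
\[
\E[\phi_{S,a}(S)\mid Z]=f_{S,a}(Q_Z)\quad\text{for some }f_{S,a}\in\cF .
\]
The law of $Z$ is otherwise arbitrary. Upper bounds use the first assumption below, and lower bounds use the second.

\begin{assumption}\label{ass:upper}
The integer $k$ satisfies $k\ge4s$, and the following hold.

(i) Every $f\in\cF$ is $k$ times continuously differentiable on $\bH$, with $\|\nabla^jf\|\le K$ for $0\le j\le k$.

(ii) For every $\eta>0$ there are $\delta>0$ and a finite partition $\{\cF_l\}$ of $\cF$ such that, for all $N$ and all $x_1,\ldots,x_N\in\cQ^\delta$,
\[
\E\max_l\sup_{f,g\in\cF_l}\Bigl|\sum_{i=1}^N\varepsilon_i(f-g)(x_i)\Bigr|\le\eta\sqrt N,
\]
where the $\varepsilon_i$ are independent random signs.
\end{assumption}

\begin{assumption}\label{ass:lower}
The radius $R$ is at least the constant $R_0(s)$ of Lemma~\ref{lem:family}. For some $b_0>0$, every functional $a+\li b,\cdot\ri$ with $|a|\le1$ and $\|b\|\le b_0$ agrees on $\cQ$ with a member of $\cF$.
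\end{assumption}

Assumption~\ref{ass:upper} is preserved under finite unions. It holds for the following classes, so any union that includes the first one satisfies both conditions on $\cF$.

\emph{Linear and kernel models.} Take bounded affine functionals, smoothly truncated away from $\cQ$, or a ball in the reproducing kernel Hilbert space of $\exp(-\|x-x'\|^2/h)$. Near $\cQ$, both are balls of linear functionals of a Lipschitz feature map $\psi$. By compactness, $\psi(\cQ^\delta)$ lies within $\eta$ of a finite-dimensional space $V$ for small $\delta$. Partition the ball into cells whose projections on $V$ have diameter at most $\eta$. Splitting $\sum_i\varepsilon_i\psi(x_i)$ along $V$ and $V^\perp$ gives (ii) with $C\eta$ in place of $\eta$.

\emph{Compositional generators.} Suppose $S\in\R^d$ is generated as $g(\li b_1,Q_Z\ri,\ldots,\li b_p,Q_Z\ri,U)$, with given $b_j$ and bounded noise $U$. Let the coordinates of $g$ be hierarchical compositions of fixed depth, built from $\beta$-smooth functions of $t$ variables with $\beta>\max\{t/2,k\}$. Let the features be uniformly smooth in the same sense. On bounded sets, the resulting conditional means have sup-norm entropy $O(\delta^{-v})$ for some $v<2$ \citep{schmidt}, and Dudley's bound gives (ii). For $k=2$, the smoothness condition on $g$ follows from the condition $\beta>t/2+2$ of \citet{zys}.

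Part (i) makes $\cF$ equicontinuous, so all suprema below may be taken over countable sets.

\subsection{Error bounds for estimated conditional means}

Note that $n^{-1/2}+J^{-2s}\asymp\rho_{n,m}$. Recall $d(\cdot)$ from \eqref{eq:excess}.

\begin{theorem}\label{thm:learning}
Under Assumption~\ref{ass:upper}, $\E\,d(\wh f_{S,a})^2\le C\rho_{n,m}$. If $m\log n/n^{1/(2s)}\to\infty$, then $\E\,d(\wh f_{S,a})^2=o(n^{-1/2})$. Both statements are uniform over $\cM$, $S$ and $a$.
\end{theorem}

The theorem concerns the conditional mean of the fitted value given $Z$. The fitted value itself cannot in general predict $f_{S,a}(Q_Z)$ with mean squared error below order $1/m$. Since the test multiplies fitted values from independent groups, only their conditional means enter its bias.

\subsection{The minimax separation rate}

Fix $\alpha\in(0,1/2)$. Let $\rho^*_{n,m}(\cM)$ be the infimum of the $\rho>0$ for which some test has rejection probability at most $\alpha$ on all null laws in $\cM$, and at least $1-\alpha$ on all laws in $\cM$ with $\Delta\ge\rho$.

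\begin{theorem}\label{thm:minimax}
Under Assumptions~\ref{ass:upper} and~\ref{ass:lower}, for all sufficiently large $n$ and all $m\ge1$,
\[
c\rho_{n,m}\le\rho^*_{n,m}(\cM)\le C\rho_{n,m}.
\]
The same bounds hold for the minimax risk $\inf_{\check\theta}\sup_{\cM}\E\|\check\theta-\theta\|$. In particular, $\rho^*_{n,m}(\cM)=O(n^{-1/2})$ if and only if $m\gtrsim n^{1/(2s)}/\log n$.
\end{theorem}

There are three regimes. For $m\lesssim\log n$ the obstacle is identification: some null law and some law with $\Delta\asymp m^{-2s}$ generate identical data. For $\log n\lesssim m\lesssim n^{1/(2s)}/\log n$, additional units help only through $\log n$. Beyond that range, the rate is the one for observed distributions.

The lower bound uses binary responses, linear conditional means and a one-parameter family of distributions. Its alternative has nonnegative conditional covariance. It therefore also holds when $\psi_Z$ is replaced by the feature map of any kernel bounded below by a positive constant, such as $\exp(-\|Q_z-Q_{z'}\|/h)$.

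\subsection{Asymptotic validity and power}

\begin{theorem}\label{thm:oracle}
Suppose Assumption~\ref{ass:upper} holds and $m\log n/n^{1/(2s)}\to\infty$. Then
\[
\sup_{\cM}\sqrt n\,\E\Bigl\|\wh\theta-\frac1{2n}\sum_{i=1}^{2n}G_i^0\Bigr\|\to0 .
\]
Along every sequence of laws in $\cM$ with $\liminf\E\|G^0\|^2>0$,
\[
\bP(\wh p\le\alpha)-\bP(p^0\le\alpha)\to0 .
\]
Moreover, $\bP(\wh p\le\alpha)\to\alpha$ under $H_0$, and $\bP(\wh p\le\alpha)\to1$ if $\sqrt n\Delta\to\infty$.
\end{theorem}

The bootstrap test uses neither $s$ nor $R$, so one procedure covers all $s\le k/4$. Although it splits the draws into $3k$ blocks, it loses no local power. The condition on $m$ is sharp. If $m\log n/n^{1/(2s)}\to0$, the proof of Theorem~\ref{thm:minimax} gives alternatives with $\sqrt n\Delta\to\infty$ that are asymptotically indistinguishable from null laws.

For comparison, let $\wh Z$ be the empirical distribution of the $m$ draws. Let $\Delta_{\rm obs}$ be the discrepancy \eqref{eq:delta} of the observed triple $(X,Y,\wh Z)$.

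\begin{proposition}\label{prop:plugin}
Under Assumption~\ref{ass:lower}, for every $m$ there is a null law in $\cM$ with $\Delta_{\rm obs}\ge cm^{-\min\{s,1\}}$.
\end{proposition}

Consider any test of $X\indep Y\mid\wh Z$ whose power on these laws tends to one when $\sqrt n\Delta_{\rm obs}\to\infty$. As a test of $H_0$, it has type I error tending to one if $m\ll n^{1/(2\min\{s,1\})}$. Better nuisance estimates cannot repair this. Our test gains a logarithmic factor in $m$ when $s\le1$ and a power of $n$ when $s>1$.

\subsection{Models based on distribution functions}

The quantile function is a rough functional of $Z$, whereas the distribution function is a linear one. To see the effect of this difference, fix $K\ge1$. Let $\cM_F$ consist of all laws, with no restriction on $Z$, such that
\[
\E[\phi_{S,a}(S)\mid Z]=\li f_{S,a},\psi_Z(Z)\ri\quad\text{with }\|f_{S,a}\|\le K\text{ for all }S,a .
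\]

\begin{theorem}\label{thm:energy}
For all sufficiently large $n$ and all $m\ge1$,
\[
c\Bigl\{n^{-1/2}+\frac{40^{-m}}{(m+1)!}\Bigr\}\le\rho^*_{n,m}(\cM_F)\le C\Bigl\{n^{-1/2}+\frac1{\sqrt{\lfloor m/3\rfloor!}}\Bigr\}.
\]
Thus the root-$n$ rate requires $m\ge\{1/2-o(1)\}\log n/\log\log n$, and it is attained with $m=\{3+o(1)\}\log n/\log\log n$.
\end{theorem}

\section{Conclusion}\label{sec:conclusion}

Sampling within units sets a limit on conditional independence testing that no choice of learner can overcome. In the Wasserstein geometry, the limit is the squared error of approximating quantile functions by polynomials of degree $\min\{m,\sqrt{m\log n}\}$. Once this error is negligible at the scale $n^{-1/2}$, inference is asymptotically the same as with observed distributions and known conditional means.

Our results concern distributions on an interval, equal numbers of draws and a fixed class of conditional means. They leave open the multivariate Wasserstein geometry, classes that are too large or too rough for Assumption~\ref{ass:upper}, and the exact constant in Theorem~\ref{thm:energy}. The constants in \eqref{eq:tuning} were chosen to simplify the proofs, and we have not studied finite-sample performance.

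\appendix

\section{L-moments and extrapolation}

In this section we condition on $Z=z$ and write $Q=Q_z$.

\begin{lemma}\label{lem:lmom}
We have $\E\wt Q=\Pi_JQ$ and $\|\wt Q\|\le2n^{\kappa/16}$. For every $p\ge1$,
\[
(\E\|\wh Q-Q\|^p)^{1/p}\le C_pr^{-1/4},\qquad (\E\|\wt Q-\Pi_JQ\|^p)^{1/p}\le C_pn^{\kappa/16}r^{-1/4}.
\]
\end{lemma}

\begin{proof}
Let $V$ be uniform on $[0,1]$ and let $I\mid V\sim{\rm Bin}(r-1,V)$. Then $I$ is uniform on $\{0,\ldots,r-1\}$ and $V\mid I\sim{\rm Beta}(I+1,r-I)$. The maps $g\mapsto\E[g(I)\mid V]$ and $g\mapsto\E[g(V)\mid I]$ are adjoint. They preserve the degree $j<r$ of a polynomial and multiply its leading coefficient by $\prod_{l=1}^j(r-l)$ and $\prod_{l=1}^j(r+l)^{-1}$, respectively. By adjointness they send $\mathsf H_j$ and $\mathsf L_j$ to the same multiple of each other. Comparing leading coefficients gives $\E[\mathsf H_j(I)\mid V]=\sigma_j\mathsf L_j(V)$. Since
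\[
\E W_{(i)}=r\int_0^1Q(v)\,\bP(I=i-1\mid V=v)\,dv,
\]
the $j$th coefficient in \eqref{eq:lmom} has mean $\li Q,\mathsf L_j\ri$.

As $J\le r/2$, we have $\sigma_J^{-2}\le\exp\{2J(J+1)/r\}\le e\,n^{\kappa/8}$. Let $\wh Q$ be the empirical quantile function of the block used in \eqref{eq:lmom}. Bessel's inequality gives
\[
\|\wt Q\|\le\sigma_J^{-1},\qquad\|\wt Q-\E\wt Q\|\le\sigma_J^{-1}\|\wh Q-\E\wh Q\|.
\]
Finally, $\|\wh Q-Q\|^2\le\int|\wh Q-Q|=\int|\wh F-F_z|\le\|\wh F-F_z\|_\infty$, where $\wh F$ is the empirical distribution function. The Dvoretzky--Kiefer--Wolfowitz inequality gives the first moment bound, and the second follows.
\end{proof}

Write \eqref{eq:eval} as $\wt f=\sum_l\omega_lf(V_l)$. There are at most $k^2$ points $V_l$, and they do not depend on $f$. The weights are deterministic and sum to one. Let $\Lambda=\sum_l|\omega_l|\ge1$.

\begin{lemma}\label{lem:eval}
Under Assumption~\ref{ass:upper}, the following hold uniformly over $f\in\cF$ and $Q\in\cQ_s(R)$.

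(i) $|\bar f(z)-f(Q)|\le CJ^{-s}$.

(ii) $\Lambda^2n^{-1/2}\le C\rho_{n,m}$, and $\bP(V_l\notin\cQ^\delta)\le C_\delta/n$ for every $\delta>0$.

(iii) If $m\ge n^\kappa$, then $\Lambda\le C$ and $\E\|V_l-Q\|^2\le C(J^{-2s}+r^{-3/8})$.
\end{lemma}

\begin{proof}
Condition on $\wh Q$. Let $x_t=\wh Q+t(\Pi_JQ-\wh Q)$ and $g(t)=f(x_t)$. The $l$th argument of $f$ in $\cA_tf$ is $x_t+t\,l^{-1}\sum_{i\le l}E_i$, where the $E_i$ are independent copies of the centered variable $\wt Q-\Pi_JQ$. Expand $f$ at $x_t$ through order $k-1$. For $j\ge1$, the term of order $j$ has mean
\[
\frac{t^j}{j!\,l^j}\sum_{i_1,\ldots,i_j\le l}\E\,\nabla^jf(x_t)[E_{i_1},\ldots,E_{i_j}].
\]
Group the index tuples by their pattern of coincidences. A pattern with a singleton contributes zero. Any other pattern has $b\le j/2$ blocks and occurs $l(l-1)\cdots(l-b+1)$ times. The mean is therefore a linear combination of $l^{-1},\ldots,l^{-(j-1)}$, and the weights $c_l$ annihilate it. Lemma~\ref{lem:lmom} bounds the Taylor remainder, so for $t\ge0$,
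\begin{equation}\label{eq:jack}
|\E(\cA_tf\mid\wh Q)-g(t)|\le Ct^kn^{k\kappa/16}r^{-k/4}.
\end{equation}
Also $|g(1)-f(Q)|\le KRJ^{-s}$.

\emph{The case $m\ge n^\kappa$.} Here $n^{\kappa/16}\le Cr^{1/16}$ and $J\le Cr^{3/4}$. At $t=1$, the right side of \eqref{eq:jack} is at most $Cr^{-3k/16}\le Cr^{-3s/4}\le CJ^{-s}$. This proves (i). Clearly $\Lambda\le C$. Each $V_l$ is one of the $\bar Q_l$, so $\|V_l-\Pi_JQ\|$ has $L^p$ norm at most $C_pr^{-3/16}$. This proves (iii). For large $n$ we have $RJ^{-s}\le\delta/2$, and Markov's inequality with $3p\kappa/16\ge1$ completes (ii).

\emph{The case $m<n^\kappa$.} The $w_j$ are the Lagrange weights for evaluation at $1$ from the nodes $0,\tau,\ldots,(k-1)\tau$. Hence
\[
\Bigl|\sum_jw_jg(j\tau)-g(1)\Bigr|\le C\sup_t|g^{(k)}(t)|\le C\|\Pi_JQ-\wh Q\|^k .
\]
The mean of the right side is at most $C(J^{-sk}+r^{-k/4})\le CJ^{-s}$, because $k\ge4s$ and $J\le r$. Since $|w_j|\le C\tau^{1-k}$, the errors \eqref{eq:jack} contribute at most
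\[
C\tau n^{k\kappa/16}=Cn^{-7/(64k)}\le Cn^{-\kappa s}\le Cm^{-s}\le CJ^{-s},
\]
where we used $\kappa s\le1/(16k)$. This proves (i). Next, $\Lambda\le Cn^{1/8}$, so $\Lambda^2n^{-1/2}\le Cn^{-1/4}\le Cm^{-2s}$. Finally, $\wh Q\in\cQ$, and $\|V_l-\wh Q\|\le C\tau n^{\kappa/16}\to0$ deterministically. This proves (ii).
\end{proof}

\section{Proofs of the upper bounds}

\subsection{Proof of Theorem~\ref{thm:learning}}

Fix a feature, and write $f_0=f_{S,a}$ and $\wh f=\wh f_{S,a}$. Let $\bP_n$ be the average over the training fold, and define
\[
\Omega_h=\sup_{f\in\cF:\,d(f)\le h}|(\bP_n-\bP)(\ell_f-\ell_{f_0})| .
\]
Lemma~\ref{lem:eval}(i) gives $d(f_0)\le CJ^{-s}$. By \eqref{eq:excess}, on the event $d(\wh f)\le h$,
\begin{equation}\label{eq:basic}
d(\wh f)^2\le d(f_0)^2+1/n+\Omega_h .
\end{equation}

For $u=f-f_0$,
\[
\ell_f-\ell_{f_0}=-\wt u^{(1)}(A-\wt f_0^{(2)})-\wt u^{(2)}(A-\wt f_0^{(1)})
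+\tfrac14\{(\wt u^{(1)}+\wt u^{(2)})^2-(\wt u^{(1)}-\wt u^{(2)})^2\}.
\]
Each factor is bounded by $C\Lambda$. Symmetrization and the contraction inequality \citep[Theorem~4.12]{ledoux}, applied to the four terms, give
\begin{equation}\label{eq:contract}
\E\Omega_h\le\frac{C\Lambda}n\,\E\sup_u\Bigl|\sum_{i=1}^n\varepsilon_i\wt u_i\Bigr|
\le\frac{C\Lambda^2}n\max_l\E\sup_u\Bigl|\sum_{i=1}^n\varepsilon_iu(V_{il})\Bigr| .
\end{equation}
Here and below, $u$ ranges over the differences $f-f_0$ with $d(f)\le h$.

Fix $\eta>0$, and take $\delta$ and the partition from Assumption~\ref{ass:upper}(ii). In each cell that meets $\{f:d(f)\le h\}$, fix a representative in that set. Replacing each $f$ by its representative changes the last expectation in \eqref{eq:contract} by at most $\eta\sqrt n+C_\eta$. The second term accounts for the points outside $\cQ^\delta$, whose expected number is bounded by Lemma~\ref{lem:eval}(ii). We bound the finitely many remaining sums by their second moments. Thus
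\begin{equation}\label{eq:local}
\E\Omega_h\le\frac{C\Lambda^2}{\sqrt n}\Bigl[\eta+\frac{C_\eta}{\sqrt n}+C_\eta\max_l\sup_u\{\E u(V_l)^2\}^{1/2}\Bigr].
\end{equation}

With $h=\infty$ and $\eta=1$, this yields $\E\Omega_\infty\le C\Lambda^2n^{-1/2}$. The Efron--Stein inequality gives $\Var\Omega_\infty\le C\Lambda^4/n$. By \eqref{eq:basic} and Lemma~\ref{lem:eval}(ii),
\begin{equation}\label{eq:fourth}
\E\,d(\wh f)^4\le C\rho_{n,m}^2,
\end{equation}
which implies the first claim.

Now let $m\log n/n^{1/(2s)}\to\infty$. Then $J^{-2s}=o(n^{-1/2})$, and $m\ge n^\kappa$ for large $n$. Take $h=n^{-1/8}$. Parts (i) and (iii) of Lemma~\ref{lem:eval} give
\[
\{\E u(V_l)^2\}^{1/2}\le2K(\E\|V_l-Q_Z\|^2)^{1/2}+h+CJ^{-s}\to0 .
\]
Since $\eta$ is arbitrary, \eqref{eq:local} shows that $\E\Omega_h=o(n^{-1/2})$. By \eqref{eq:basic} and \eqref{eq:fourth},
\[
\E\,d(\wh f)^2\le CJ^{-2s}+1/n+\E\Omega_h+h^{-2}\E\,d(\wh f)^4=o(n^{-1/2}).
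\]
None of these bounds depends on the law or the feature.\qed

\subsection{The upper bound in Theorem~\ref{thm:minimax}}

The claim is trivial for $m<6k$, since $\Delta$ is bounded. Assume $m\ge6k$.

Given $Z$, the variable $U_j$ in \eqref{eq:psi} has mean $F_Z^{\otimes j}$ and norm at most one. It is an average of means of $\lfloor r/j\rfloor$ independent terms, so its variance is at most $2j/r$. With $\bar\psi=\E(\wt\psi_Z\mid Z)$, we get
\begin{equation}\label{eq:psibounds}
\|\wt\psi_Z\|^2\le e,\qquad\|\bar\psi-\psi_Z(Z)\|^2\le\frac2{(r+1)!},\qquad\E\|\wt\psi_Z-\psi_Z(Z)\|^2\le\frac Cr .
\end{equation}

Let $\E'$ denote expectation for a new unit, given the training fold. Then $\E'(\wh\xi_S\mid X,Y,Z)=\xi_S+v_S(Z)$ for a function $v_S$ with
\[
D_S^2:=\E'\|v_S(Z)\|^2=\sum_a\lambda_{S,a}\,d(\wh f_{S,a})^2 .
\]
The three groups of draws are independent given $(X,Y,Z)$, and $\E(\xi_S\mid Z)=0$. Therefore
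\[
\E'\wh G-\theta=\E'[v_X\otimes v_Y\otimes\bar\psi]+\E[\xi_X\otimes\xi_Y\otimes\{\bar\psi-\psi_Z(Z)\}],
\]
and
\begin{equation}\label{eq:bias}
\|\E'\wh G-\theta\|\le C\{D_X^2+D_Y^2+((r+1)!)^{-1/2}\}.
\end{equation}
The factorial term is at most $CJ^{-2s}$. Since $\|\wh G\|\le C\Lambda^2$, a fold average deviates from $\E'\wh G$ by at most $C\Lambda^2n^{-1/2}$ in mean. Theorem~\ref{thm:learning} and Lemma~\ref{lem:eval}(ii) now give $\E\|\wh\theta-\theta\|\le C_1\rho_{n,m}$.

Reject when $\|\wh\theta\|\ge C_1\rho_{n,m}/\alpha$. By Markov's inequality, this test has level $\alpha$, and its power is at least $1-\alpha$ when $\Delta\ge2C_1\rho_{n,m}/\alpha$.\qed

\subsection{Proof of Theorem~\ref{thm:oracle}}

For large $n$ we have $m\ge n^\kappa$, so $\Lambda\le C$. Since the weights sum to one, $|\wt f-f(Q_Z)|\le C\max_l\|V_l-Q_Z\|$ for all $f\in\cF$. Lemma~\ref{lem:eval} and Theorem~\ref{thm:learning} then imply $\E\|\wh\xi_S-\xi_S\|^2\to0$. All factors are bounded, so \eqref{eq:psibounds} yields
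\begin{equation}\label{eq:couple}
\sup_\cM\E\|\wh G-G^0\|^2\to0 .
\end{equation}
Consider the average of $\wh G_i-G_i^0$ over one fold, given the other. The expected norm of its conditional mean is $o(n^{-1/2})$, by \eqref{eq:bias} and Theorem~\ref{thm:learning}. Its expected conditional variance is $o(1/n)$, by \eqref{eq:couple}. This proves the first claim. Equation \eqref{eq:couple} also shows that $(2n)^{-1/2}\sum_ig_i(\wh G_i-G_i^0)\to0$ in mean square. Thus the normalized statistic and its bootstrap version differ from their oracle counterparts by $o_p(1)$.

It suffices to prove the remaining claims along a further subsequence of any given subsequence. Put $h_n=\sqrt{2n}\,\theta$. If $\|h_n\|\to\infty$, both normalized statistics diverge, while their bootstrap versions have bounded conditional second moments. Both tests then reject with probability tending to one.

Otherwise, we may assume that $h_n$ converges weakly to some $h$ and that $\|h_n\|^2\to\|h\|^2+v$. The variable $G^0$ lies in a fixed compact set, because the weights $\lambda_{S,a}$ are summable and $\psi_Z$ has compact range. So we may also assume that its law converges. The limit has mean zero and covariance $\Gamma\ne0$. Let $\mathcal N\sim N(0,\Gamma)$.

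A compact set is uniformly approximated by its finite-dimensional projections. The finite-dimensional central limit theorem and law of large numbers therefore show that $(2n)^{-1/2}\sum_i(G_i^0-\theta)$ converges in law to $\mathcal N$, and that the conditional law of $(2n)^{-1/2}\sum_ig_iG_i^0$ converges in probability to that of $\mathcal N$. Weak convergence of $h_n$ is uniform on compact sets, so the squared statistic converges in law to $\|\mathcal N+h\|^2+v$. This variable has no atoms, and the distribution function of $\|\mathcal N\|^2$ is strictly increasing on $(0,\infty)$. Both rejection probabilities thus tend to $\bP(\|\mathcal N+h\|^2+v>c_\alpha)$, where $c_\alpha$ is the upper $\alpha$ quantile of $\|\mathcal N\|^2$. Under $H_0$ this equals $\alpha$.\qed

\section{Proofs of the lower bounds}

\subsection{A line of distributions}

\begin{lemma}\label{lem:family}
There are $R_0=R_0(s)$ and distinct distributions $z_{1},z_{-1}$ for which the mixtures
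\[
z_p=\frac{1+p}2\,z_1+\frac{1-p}2\,z_{-1},\qquad -1\le p\le1,
\]
have the following properties. First, $Q_{z_p}\in\cQ_s(R_0)$ for all $p$. Second, every smooth $\mu:[-1,1]\to\R$ can be written as $\mu(p)=\li b,Q_{z_p}\ri$ with
\[
\|b\|\le C\|\mu\|_{L^2}^{1-t}\|\mu\|_{H^{j_0}}^t,\qquad j_0=\lceil s+1/2\rceil,\quad t=(s+1/2)/j_0,
\]
where $H^j$ is the Sobolev space of order $j$.
\end{lemma}

\begin{proof}
Choose a smooth $\chi$ on $[0,1]$ with $\chi(0)=\chi(1)=0$, $\chi=1$ on $[1/4,3/4]$ and $|\chi'|\le5$. The distribution function $x+p\chi(x)/10$ has density between $1/2$ and $3/2$. Its inverse $v_p$ has derivatives of every order bounded uniformly in $p$. Moreover,
\[
v_p(u)=u-p/10\quad\text{for }u\in[1/4+p/10,\,3/4+p/10]\supset[0.35,0.65].
\]
Let $\gamma=s-1/2$ and $h(x)=\{x+(x-1/2)_+^\gamma\}/2$, where $x_+^0=1_{\{x>0\}}$. This is a strictly increasing map of $[0,1]$ into itself. Let $z_p$ be the image under $h$ of the distribution above. Then $z_p$ is affine and injective in $p$, and $Q_{z_p}=h\circ v_p$ almost everywhere.

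Put $x_p=1/2+p/10\in[0.4,0.6]$. The function $Q_{z_p}(u)-(u-x_p)_+^\gamma/2$ is smooth, with derivatives bounded uniformly in $p$. For an integer $l>s$, splitting the integral at distance of order $\delta$ from $x_p$ gives
\[
\omega_l\{(\cdot-x_p)_+^\gamma,\delta\}^2\le C\delta^{2\gamma+1}+C\delta^{2l}\int_\delta^1x^{2\gamma-2l}\,dx\le C\delta^{2s}.
\]
Jackson's theorem proves the first property.

For the second, a Sobolev extension followed by a cutoff gives a smooth $\bar\mu$ on $\R$, supported in $(0.35,0.65)$, with $\bar\mu(x_p)=\mu(p)$ and $\|\bar\mu\|_{H^j}\le C\|\mu\|_{H^j}$ for $j=0,j_0$. Let $b_1$ be its right-sided Liouville derivative of order $\gamma+1$. We use the following standard properties of this derivative \citep[Sections~5 and~7]{samko}: $b_1$ vanishes to the right of the support of $\bar\mu$, its Fourier multiplier has modulus $|\omega|^{\gamma+1}$, and
\[
\bar\mu(x)=\frac1{\Gamma(\gamma+1)}\int_x^\infty b_1(u)(u-x)^\gamma\,du .
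\]
Plancherel's theorem and H\"older's inequality give $\|b_1\|_{L^2}\le C\|\bar\mu\|_{L^2}^{1-t}\|\bar\mu\|_{H^{j_0}}^t$.

Set $b=2b_1/\Gamma(\gamma+1)$ on $[0.4,0.65]$ and $b=0$ outside $[0.35,0.65]$. On $[0.35,0.4)$, let $b$ be the affine function that makes $\int b(u)\,du=\int ub(u)\,du=0$. Then $\|b\|\le C\|b_1\|_{L^2}$. On the support of $b$ we have $Q_{z_p}(u)=\{u-p/10+(u-x_p)_+^\gamma\}/2$. The affine part integrates to zero against $b$, and the other part gives $\bar\mu(x_p)$.
\end{proof}

Draws from $z_p$ can be generated by first choosing labels in $\{1,-1\}$. Let $I$ be the number of labels equal to one, and let
\[
B_l(p)=\bP(I=l\mid p)=\binom ml\Bigl(\frac{1+p}2\Bigr)^l\Bigl(\frac{1-p}2\Bigr)^{m-l}.
\]
Given $I$, the law of the draws does not depend on $p$.

\subsection{A linear functional that the draws cannot see}

\begin{lemma}\label{lem:invisible}
There are $c_1,c_2\in(0,1]$ with the following property. For each odd $N$, there are a probability measure $\nu$ on $[-1,1]$ and a function $\mu(p)=\li b,Q_{z_p}\ri$ such that
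\[
\|b\|\le b_0,\qquad\|\mu\|_\infty\le c_1N^{-s},\qquad\int\mu^2\,d\nu\ge c_2N^{-2s}.
\]
The quantity $\Xi=\sum_{l=0}^m|\int B_l\,\mu\,d\nu|$ is zero if $N>m$. For all integers $m,j\ge1$, it satisfies
\begin{equation}\label{eq:invisible}
\Xi\le2\|\mu\|_\infty(ejm/N^2)^{j/2}.
\end{equation}
\end{lemma}

\begin{proof}
Let $T_N$ be the Chebyshev polynomial. Since $N$ is odd, $D(p)=T_N(p)/(Np)$ is a polynomial of degree $N-1$. The identity $|T_N(\sin x)|=|\sin Nx|$ gives $|D(p)|\le\min\{1,(N|p|)^{-1}\}$ on $[-1,1]$. Put $q=j_0+1$ and $M=2(q+2)N$, and define
\[
\mu=c_1N^{-s}D^q\,T_M .
\]
Let $\nu$ be the law of $\cos\vartheta$, where $\vartheta$ has density proportional to $D(\cos\vartheta)^2$ on $[0,2\pi]$.

\emph{Size.} The normalizing integral of this density is at most $C/N$. Since $M$ is even, both $|D|$ and $|T_M|$ are at least $1/2$ on an interval $|p|\le c/N$. This gives the lower bound on $\int\mu^2d\nu$.

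\emph{Norm.} For $|p|\le1/2$ we have $|D^{(j)}(p)|\le CN^j/(1+N|p|)$. This follows from Bernstein's inequality for $D$ when $N|p|\le1$, and from Bernstein's inequality for $T_N$ and Leibniz's rule otherwise. For $|p|\ge1/2$, Markov's inequality for $T_N$ gives $|D^{(j)}(p)|\le CN^{2j-1}$. Hence, for $j\le j_0$,
\[
|\mu^{(j)}(p)|\le Cc_1\begin{cases}N^{j-s}(1+N|p|)^{-q},&|p|\le1/2,\\ N^{2j-q-s}\le N^{j-s-1},&|p|\ge1/2.\end{cases}
\]
Thus $\|\mu\|_{H^j}\le Cc_1N^{j-s-1/2}$. Lemma~\ref{lem:family} represents $\mu$ with $\|b\|\le Cc_1$, which is at most $b_0$ for small $c_1$.

\emph{Orthogonality.} As a function of $\vartheta$, $\mu D^2$ is a multiple of $D(\cos\vartheta)^{q+2}\cos M\vartheta$. All its frequencies have absolute value at least $M-(q+2)N\ge N$. So it is orthogonal to every trigonometric polynomial of degree below $N$. Choose signs so that $\Xi=\E\{B(\vartheta)\mu(\cos\vartheta)\}$, where $B(\vartheta)=\sum_l\pm B_l(\cos\vartheta)$. The function $B$ has degree at most $m$, so $\Xi=0$ if $N>m$.

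In general, $\Xi$ is at most $\|\mu\|_\infty$ times the uniform distance from $B$ to the trigonometric polynomials of degree below $N$. Favard's inequality bounds this distance by $(\pi/2)N^{-j}\|B^{(j)}\|_\infty$ for every $j\ge1$ \citep[Chapter~7]{devore}. Since $|1\pm\cos(x+iy)|=\cosh y\pm\cos x$, the binomial theorem gives
\[
|B(x+iy)|\le(\cosh y)^m\le e^{my^2/2}.
\]
Cauchy's estimate on discs of radius $\sqrt{j/m}$ yields $\|B^{(j)}\|_\infty\le j!\,(m/j)^{j/2}e^{j/2}\le(ejm)^{j/2}$. This proves \eqref{eq:invisible}.
\end{proof}

\subsection{The lower bound in Theorem~\ref{thm:minimax}}

For each $S\in\{X,Y\}$, choose two points with different values of $\psi_S$ and label them $\pm1$. Put $d_S=\{\psi_S(1)-\psi_S(-1)\}/2\ne0$. For responses supported on these points, the constant coordinate of $\psi_Z$ gives
\begin{equation}\label{eq:cov}
\Delta\ge\|d_X\|\,\|d_Y\|\,|\E\operatorname{Cov}(X,Y\mid Z)| .
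\end{equation}

Let $j=\lceil2\log n\rceil$, and let $N$ be the least odd integer greater than $\min\{m,(e^3jm)^{1/2}\}$. Then $N^{-2s}\asymp m^{-2s}+(m\log n)^{-s}$. Take $\mu$ and $\nu$ from Lemma~\ref{lem:invisible}, draw $p\sim\nu$, and set $Z=z_p$. Define two conditional laws on $\{\pm1\}^2$ by
\begin{equation}\label{eq:pair}
P_0(x,y\mid p)=\frac{\{1+\mu(p)x\}\{1+\mu(p)y\}}4,\qquad P_1(x,y\mid p)=\frac{1+\mu(p)^2xy}4 .
\end{equation}
Since $Z$ determines $p$, the law $P_0$ satisfies $H_0$. Under either law, each feature has conditional mean $a_0+a_1\mu(p)$ with $|a_0|+|a_1|\le1$. Both laws therefore belong to $\cM$ by Assumption~\ref{ass:lower}. Under $P_1$, \eqref{eq:cov} gives $\Delta\ge cN^{-2s}$.

The two expressions in \eqref{eq:pair} differ by $(x+y)\mu(p)/4$. So the two laws of $(X,Y,I)$ have total variation distance $\Xi/2$. This is zero if $N>m$, and otherwise it is at most $e^{-j}\le n^{-2}$ by \eqref{eq:invisible}. The data are generated from $(X,Y,I)$ in the same way under both laws. For $2n$ units the total variation distance is thus at most $2/n$, and the two error probabilities of any test sum to at least $1-2/n$.

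For the remaining term, let $Z=z_0$ be constant, and let $X,Y$ be uniform signs with correlation either $0$ or $cn^{-1/2}$. The chi-squared divergence between the two samples is at most $e^{2c^2}-1$. For small $c$, their total variation distance is below $1-2\alpha$, while the alternative has $\Delta\gtrsim n^{-1/2}$.

Together, these pairs prove $\rho^*_{n,m}(\cM)\ge c\rho_{n,m}$. Since $\theta=0$ under each null law, Le Cam's two-point argument gives the same bound for estimation.\qed

\subsection{Proof of Proposition~\ref{prop:plugin}}

Under a law of the form $P_0$ in \eqref{eq:pair}, $\operatorname{Cov}(X,Y\mid\wh Z)=\Var\{\mu(p)\mid\wh Z\}$. Since $\wh Z$ is independent of $p$ given $I$, \eqref{eq:cov} yields
\[
\Delta_{\rm obs}\ge c\,\E\Var\{\mu(p)\mid I\}.
\]
If $s\ge1$, take $p$ uniform on $[-1,1]$ and $\mu(p)=c_3p$. For small $c_3$, this law is in $\cM$ by Lemma~\ref{lem:family}. The beta posterior gives $\E\Var(p\mid I)=2/\{3(m+2)\}$.

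If $s<1$, apply Lemma~\ref{lem:invisible} with the least odd $N\ge A\sqrt m$, where $A\ge1$. By \eqref{eq:invisible} with $j=1$,
\[
\E\{\E(\mu\mid I)^2\}\le\|\mu\|_\infty\,\Xi\le2\sqrt e\,c_1^2N^{-2s}/A .
\]
For a large constant $A$, this is at most half of $\int\mu^2d\nu$. Hence $\E\Var(\mu\mid I)\ge cm^{-s}$.\qed

\section{Proof of Theorem~\ref{thm:energy}}

\emph{Upper bound.} We may assume $m\ge3$. Use three groups of $r=\lfloor m/3\rfloor$ draws, and compute \eqref{eq:psi} from each. In Section~\ref{sec:learning}, let $f$ range over the ball $\|f\|\le K$, and replace \eqref{eq:eval} by $\wt f=\li f,\wt\psi_Z\ri$. By \eqref{eq:psibounds},
\[
|\wt f|\le K\sqrt e,\qquad d(f_{S,a})^2\le\frac{2K^2}{(r+1)!},\qquad
\E\sup_{\|u\|\le2K}\Bigl|\sum_{i=1}^n\varepsilon_i\wt u_i\Bigr|\le2K\sqrt{en}.
\]
Inequality \eqref{eq:basic} and the first inequality in \eqref{eq:contract} use only linearity, boundedness and the independence of the groups. They hold here with $\Lambda=1$, and give
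\[
\E\,d(\wh f_{S,a})^2\le C\{n^{-1/2}+1/(r+1)!\}.
\]
Then \eqref{eq:bias} and the boundedness of $\wh G$ imply $\E\|\wh\theta-\theta\|\le C\{n^{-1/2}+(r!)^{-1/2}\}$. Thresholding $\|\wh\theta\|$ gives the test.

\emph{Lower bound.} Let $p$ be uniform on $[0,1]$ and let $Z=p\delta_0+(1-p)\delta_1$. Then $F_Z=p$ almost everywhere. A polynomial $\sum_ja_jp^j$ therefore equals $\li f,\psi_Z(Z)\ri$ for some $f$ with $\|f\|^2=\sum_ja_j^2j!$.

Let $P_{m+1}$ be the Legendre polynomial with $P_{m+1}(1)=1$. The absolute values of the coefficients of $P_{m+1}(2p-1)$ sum to $P_{m+1}(3)\le6^{m+1}$. Hence
\[
\mu(p)=\frac{P_{m+1}(2p-1)}{6^{m+1}\sqrt{(m+1)!}}
\]
is represented with norm at most one, and $|\mu|\le1$. With this $\mu$, both laws in \eqref{eq:pair} belong to $\cM_F$. They generate identical data, because $\mu$ is orthogonal to every polynomial of degree at most $m$. Under the alternative, \eqref{eq:cov} gives
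\[
\Delta\ge c\int_0^1\mu(p)^2\,dp=\frac{c}{36^{m+1}(2m+3)(m+1)!}\ge\frac{c'\,40^{-m}}{(m+1)!}.
\]
The term $n^{-1/2}$ follows as for Theorem~\ref{thm:minimax}. Stirling's formula gives the two statements about $m$.\qed

\begin{thebibliography}{99}\small

\bibitem[Carroll et~al.(2006)]{carroll} Carroll, R.~J., D.~Ruppert, L.~A. Stefanski, and C.~M. Crainiceanu (2006). \emph{Measurement Error in Nonlinear Models} (2nd ed.). Chapman \& Hall/CRC.

\bibitem[Chen et~al.(2023)]{chen} Chen, Y., Z.~Lin, and H.-G. M\"uller (2023). Wasserstein regression. \emph{J. Amer. Statist. Assoc.} 118, 869--882.

\bibitem[DeVore and Lorentz(1993)]{devore} DeVore, R.~A. and G.~G. Lorentz (1993). \emph{Constructive Approximation}. Springer.

\bibitem[Dhaene and Jochmans(2015)]{dhaene} Dhaene, G. and K.~Jochmans (2015). Split-panel jackknife estimation of fixed-effect models. \emph{Rev. Econ. Stud.} 82, 991--1030.

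\bibitem[Diaconis et~al.(2008)]{diaconis} Diaconis, P., K.~Khare, and L.~Saloff-Coste (2008). Gibbs sampling, exponential families and orthogonal polynomials. \emph{Statist. Sci.} 23, 151--178.

\bibitem[Hosking(1990)]{hosking} Hosking, J.~R.~M. (1990). L-moments: analysis and estimation of distributions using linear combinations of order statistics. \emph{J. R. Stat. Soc. B} 52, 105--124.

\bibitem[Jiao and Han(2020)]{jiao} Jiao, J. and Y.~Han (2020). Bias correction with jackknife, bootstrap, and Taylor series. \emph{IEEE Trans. Inform. Theory} 66, 4392--4418.

\bibitem[Ledoux and Talagrand(1991)]{ledoux} Ledoux, M. and M.~Talagrand (1991). \emph{Probability in Banach Spaces}. Springer.

\bibitem[Lepski et~al.(1999)]{lepski} Lepski, O., A.~Nemirovski, and V.~Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113, 221--253.

\bibitem[Lundborg et~al.(2022)]{lundborg} Lundborg, A.~R., R.~D. Shah, and J.~Peters (2022). Conditional independence testing in Hilbert spaces with applications to functional data analysis. \emph{J. R. Stat. Soc. B} 84, 1821--1850.

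\bibitem[Miao et~al.(2018)]{miao} Miao, W., Z.~Geng, and E.~J. Tchetgen Tchetgen (2018). Identifying causal effects with proxy variables of an unmeasured confounder. \emph{Biometrika} 105, 987--993.

\bibitem[Miyazaki and Uematsu(2025)]{miyazaki} Miyazaki, R. and Y.~Uematsu (2025). Testing conditional independence via the spectral generalized covariance measure: beyond Euclidean data. Preprint.

\bibitem[Samko et~al.(1993)]{samko} Samko, S.~G., A.~A. Kilbas, and O.~I. Marichev (1993). \emph{Fractional Integrals and Derivatives}. Gordon and Breach.

\bibitem[Schmidt-Hieber(2020)]{schmidt} Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. \emph{Ann. Statist.} 48, 1875--1897.

\bibitem[Schucany et~al.(1971)]{schucany} Schucany, W.~R., H.~L. Gray, and D.~B. Owen (1971). On bias reduction in estimation. \emph{J. Amer. Statist. Assoc.} 66, 524--533.

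\bibitem[Shah and Peters(2020)]{shah} Shah, R.~D. and J.~Peters (2020). The hardness of conditional independence testing and the generalised covariance measure. \emph{Ann. Statist.} 48, 1514--1538.

\bibitem[Szab\'o et~al.(2016)]{szabo} Szab\'o, Z., B.~K. Sriperumbudur, B.~P\'oczos, and A.~Gretton (2016). Learning theory for distribution regression. \emph{J. Mach. Learn. Res.} 17(152), 1--40.

\bibitem[Tan et~al.(2026)]{tan} Tan, W., B.~Li, and L.~Xue (2026). Distance profile embedding for independence and conditional independence testing of random objects. arXiv:2607.28981.

\bibitem[Thams and Lundborg(2026)]{thams} Thams, N. and A.~R. Lundborg (2026). Embedding-bias in conditional independence testing. arXiv:2610.11584.

\bibitem[Tian et~al.(2017)]{tian} Tian, K., W.~Kong, and G.~Valiant (2017). Learning populations of parameters. In \emph{Advances in Neural Information Processing Systems} 30.

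\bibitem[Vinayak et~al.(2019)]{vinayak} Vinayak, R.~K., W.~Kong, G.~Valiant, and S.~Kakade (2019). Maximum likelihood estimation for learning populations of parameters. In \emph{International Conference on Machine Learning}.

\bibitem[Zhang et~al.(2024)]{zhang24} Zhang, Y., L.~Huang, Y.~Yang, and X.~Shao (2024). Doubly robust conditional independence testing with generative neural networks. arXiv:2407.17694.

\bibitem[Zhang et~al.(2026)]{zys} Zhang, Y., Y.~Yang, and X.~Shao (2026). Conditional independence testing for random objects via generative models. arXiv:2611.28222.

\bibitem[Zhou and M\"uller(2024)]{zhou} Zhou, Y. and H.-G. M\"uller (2024). Wasserstein regression with empirical measures and density estimation for sparse data. \emph{Biometrics} 80.

\end{thebibliography}
\end{document}
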